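\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dto}{\xrightarrow{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Non-Gaussian Limit Laws and a Sharp Efficiency Threshold\\
for Averaged SA-Adam with Critical Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Polyak--Ruppert average of SA-Adam obeys the sandwich central limit
theorem when the momentum gain decays sub-linearly. At the critical gain
$c_1/t$, a scalar linear example of An and Huo has too large a variance.
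What is the limit law at this gain, and is the loss of efficiency caused by
the algorithm or by the average? We treat all step sizes $\eta_0t^{-\alpha}$
with $0<\alpha<1$ and all $c_1>(1-\alpha)/2$, for non-quadratic convex losses
and from an arbitrary start. The rescaled average has four phases. It is
Gaussian with a preconditioner-dependent covariance, or converges to an
explicit quadratic functional of Brownian motion, or oscillates forever, or
converges almost surely to a random vector. The second and fourth phases are
established under a generic non-resonance condition. At the usual step size
$\eta_0/\sqrt t$, with $c_1>3/4$, the average is $\sqrt n$-consistent but
generically \emph{not} asymptotically normal. Tapering a vanishing fraction
of the averaging weights restores the sandwich limit when $\alpha>1/2$ and
$c_1>1-\alpha/2$, and for generic losses only then. Strictly beyond this
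boundary, already in a scalar Gaussian model, no estimator computed from the
trajectory is both regular and efficient.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $x^*$ minimize a population risk $F$, and let $H$ and $S$ be the Hessian
and the gradient covariance there. For stochastic gradient descent (SGD) with
steps $\eta_0t^{-\alpha}$, $1/2<\alpha<1$, the average
$\overline x_n=n^{-1}\sum_{t\le n}x_t$ obeys the central limit theorem (CLT)
\begin{equation}
\label{eq:pr}
 \sqrt n\,(\overline x_n-x^*)\dto\mathcal N(0,\Sigma),
 \qquad \Sigma:=H^{-1}SH^{-1}
\end{equation}
of Polyak, Juditsky and Ruppert \cite{pj,ruppert}. An and Huo \cite{anhuo}
extended \eqref{eq:pr} to SA-Adam, a version of Adam \cite{adam} whose
momentum buffer has gain $\rho_t=c_1t^{-\gamma}$ with $\alpha<\gamma<1$. At
$\gamma=1$ they computed the variance in a scalar linear model. It exceeds
$\Sigma$ by the factor $1+1/(2c_1-1-\alpha)$, and they concluded that
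sub-linear decay is essential.

The excluded case is a natural one. The weight $1-c_1/t$ has the form used in
Nesterov's method \cite{sbc}, and for $c_1=1$ the buffer is just the mean of
all past gradients. This paper determines the limit law of the average in
that case and decides when efficiency can be recovered.

\paragraph{The role of the critical gain.}
At $\gamma=1$ the buffer remembers a fixed fraction of the whole run. The
iterate oscillates many times around $x^*$ within this memory, while the
\emph{amplitude} of the oscillation changes only on the time scale $n$.
Averaging therefore removes the oscillation, but no law of large numbers
applies to the amplitude. The bias caused by the third derivative of $F$,
which is quadratic in the amplitude, stays random in the limit. Two exponents
govern the outcome:
\begin{equation}
\label{eq:exponents}
 \lambda:=c_1-\frac{1-\alpha}{2},\qquad \theta:=\min\{\alpha,\lambda\}.
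\end{equation}
Friction dissipates the energy like $t^{-\lambda}$, and noise sustains it at
the level $t^{-\alpha}$.

\subsection{Contributions}

\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item \emph{The phase diagram of the average}
(Section~\ref{sec:limits}, Theorem~\ref{thm:main}). One expansion covers all
$0<\alpha<1$ and $\lambda>0$, including the boundaries between the following
four phases.
\begin{center}
\begin{tabular}{lll}
\toprule
Region & Order of $\overline x_n-x^*$ & Rescaled error\\
\midrule
$1/2<\alpha<\lambda$ & $n^{-1/2}$ & Gaussian, inflated covariance\\
$\alpha<\min\{\lambda,1/2\}$ & $n^{-\alpha}$ & quadratic Brownian functional\\
$1-\alpha<\lambda<\alpha$ & $n^{-(1-\alpha+\lambda)/2}$ & persistent oscillation\\
$\lambda<\min\{\alpha,1-\alpha\}$ & $n^{-\lambda}$ & almost sure random limit\\
\bottomrule
\end{tabular}
\end{center}
In the Gaussian phase the covariance depends on the eigenspaces of the
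preconditioned Hessian, so the adaptivity is no longer invisible.

\item \emph{An explicit non-Gaussian limit at rate $\sqrt n$}
(Proposition~\ref{prop:bessel}, Section~\ref{sec:example}). At $\alpha=1/2$
the first two phases superpose. The quadratic part has a Bessel-type Laplace
transform, and it is present already when one estimates a Bernoulli log-odds.

\item \emph{Efficiency by tapering}
(Section~\ref{sec:taper}, Theorem~\ref{thm:taper}). A deterministic change of
the last $o(n)$ weights restores \eqref{eq:pr} if $\theta>1/2$, and for generic
losses only then. This includes a region where $\overline x_n$ is not even
$\sqrt n$-consistent.

\item \emph{An information bound}
(Section~\ref{sec:lower}, Theorem~\ref{thm:lower}). If $\theta<1/2$, the
trajectory itself does not carry enough information for efficient estimation.
\end{enumerate}
None of these results assumes that the trajectory is confined or that its
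moments decay.

\subsection{Related Work}

\emph{Averaging with momentum and preconditioning.}
The closest work is \cite{anhuo}, which builds on the momentum-free theory of
\cite{anhuo0}. We use its algorithm, its gradient identity and its two
summations by parts. Gaussian limits are known for averaged SGD with fixed
momentum \cite{tang,lee} and for averaged Adam with fixed parameters
\cite{dj}. For constant-parameter heavy-ball and Nesterov methods,
Suvorikova et al.\ \cite{suv} split the error of the average into noise,
endpoint and nonlinear terms, and give conditions under which the last two are
small. Here these two terms survive, and we identify their joint limit.

\emph{Vanishing friction.}
Without preconditioning, the critical gain is the polynomial memory of Gadat,
Panloup and Saadane \cite{gps}. In our notation, they prove almost sure
convergence for $\lambda>0$ and, for quadratic $F$, the mean-square rate
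$t^{-\alpha}$ when $\lambda>\alpha$. Their CLT concerns the last iterate under
exponential memory. Li, Xiao and Yang \cite{lxy} give last-iterate CLTs under
vanishing damping. They also observe that nonlinearity can invalidate the CLT
for a step-weighted time average. We know of no earlier result on the law of
$\overline x_n$ at the critical gain beyond the scalar variance of
\cite{anhuo}.

\emph{Borrowed tools.}
Rotating coordinates are the standard device of stochastic averaging
\cite{hk}, and we use Birkhoff's normal form \cite{arnold}. Smooth weights
are a known way to accelerate time averages of quasiperiodic motion
\cite{cances,das}. Laws of weighted squared Brownian motion are classical
\cite{cm,dm}.

\paragraph{Outline.}
Section~\ref{sec:setup} states the assumptions, and Section~\ref{sec:framework}
describes the amplitudes. Section~\ref{sec:limits} derives the phase diagram,
Section~\ref{sec:efficiency} proves the efficiency threshold, and
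Section~\ref{sec:example} gives an example. The appendices contain the two
technical proofs.

\section{Setup and Assumptions}
\label{sec:setup}

Let $F(x)=\E f(x,\zeta)$, let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ with natural
filtration $(\mathcal F_t)$, and write $\E_t:=\E[\,\cdot\mid\mathcal F_{t-1}]$.
The noise $\xi(x,\zeta):=\nabla f(x,\zeta)-\nabla F(x)$ is centered, with
covariance $S(x)$. With $\Delta_t:=x_t-x^*$, the stochastic gradient is
\[
 g_t=H\Delta_t+u_t+\xi_t,\qquad
 u_t:=\nabla F(x_t)-H\Delta_t,\qquad \xi_t:=\xi(x_t,\zeta_t).
\]
A bar on $x_n$, $\xi_n$, $g_n$ or $u_n$ denotes the average over $t\le n$. For
random sequences, $O(\cdot)$ and $o(\cdot)$ hold almost surely, with random
constants. We write $X_t\lesssim t^p$ if $X_t=O(t^{p'})$ for every $p'>p$. The
letter $\delta$ denotes a positive deterministic exponent that may decrease
from line to line.

\subsection{Assumptions}

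\begin{assumption}[Objective]
\label{ass:F}
$F$ is convex with Lipschitz gradient and attains its minimum $F(x^*)=0$. It is
$C^3$ near $x^*$, and $H:=\nabla^2F(x^*)\succ0$.
\end{assumption}

\begin{assumption}[Noise]
\label{ass:noise}
$\E\|\xi(x,\zeta)\|^2\le C(1+F(x))$, and every moment of $\xi(x,\zeta)$ is
locally bounded in $x$. The map $S(\cdot)$ is $C^2$ near $x^*$, and
$S:=S(x^*)\succ0$.
\end{assumption}

\subsection{The SA-Adam Recursion at the Critical Gain}

Fix $\alpha\in(0,1)$ and $\eta_0,c_1,\epsilon>0$. Let $\rho_t=c_1/(t+t_0)$,
where $t_0\ge0$ makes $\rho_1\le1$. From a deterministic $x_1$, with $m_0=0$ and
$\hat v_0=v_0=\epsilon\mathbf 1$, SA-Adam runs
\begin{equation}
\label{eq:alg}
\begin{aligned}
 m_t&=(1-\rho_t)m_{t-1}+\rho_tg_t, &
 v_t&=(1-\tfrac{c_2}t)v_{t-1}+\tfrac{c_2}t(g_t\odot g_t+\epsilon\mathbf 1),\\
 x_{t+1}&=x_t-\eta_tP_tm_t, &
 P_t&=\mathrm{Diag}(\hat v_{t-1})^{-1/2}.
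\end{aligned}
\end{equation}
Both bias corrections are included: $\hat v_t=v_t/\kappa^v_t$ and
$\eta_t=\eta_0t^{-\alpha}/\kappa^m_t$, where
$\kappa^v_t=1-\prod_{k\le t}(1-c_2/k)$ and $\kappa^m_t=1-\prod_{k\le t}(1-\rho_k)$.
By induction on $j$, the $j$th differences of $1-\kappa^m_t$ are
$O(t^{-c_1-j})$. Put $v_*:=\mathrm{diag}(S)+\epsilon\mathbf 1$ and
$P:=\mathrm{Diag}(v_*)^{-1/2}$.

\begin{assumption}[Gains]
\label{ass:gains}
$\lambda>0$, and $c_2\le1$ satisfies $\theta/2<c_2<4\lambda$.
\end{assumption}

The range for $c_2$ is never empty, and it contains $1$ when $\lambda>1/4$. All
results also hold for the heavy-ball method, where $P_t\equiv P\succ0$ is any
fixed matrix and the condition on $c_2$ is dropped.

Let $\omega_1^2,\dots,\omega_d^2$ be the eigenvalues of $PH$, with $\omega_j>0$,
and put $\Omega:=\mathrm{Diag}(\omega)$. Choose
$\Phi=(\varphi_1,\dots,\varphi_d)$ such that
\[
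 \Phi\Phi^\top=P,\qquad \Phi^\top H\Phi=\Omega^2,\qquad
 \varphi_j^\top S\varphi_k=0\ \text{ if $j\ne k$ and $\omega_j=\omega_k$}.
\]
One obtains $\Phi$ by diagonalizing $P^{1/2}HP^{1/2}$ and then rotating within
its eigenspaces. Set $\sigma_j:=\varphi_j^\top S\varphi_j$ and
$D:=\mathrm{Diag}(\sigma)$.

\begin{assumption}[Non-Resonance]
\label{ass:nonres}
If $\alpha+\theta\le1$, then $F$ is $C^\infty$ near $x^*$ and
$\omega_1,\dots,\omega_d$ are linearly independent over $\mathbb Q$.
\end{assumption}

The condition on the frequencies is automatic for $d=1$, and for given $P$ it
holds for Lebesgue-almost every $H$. The assumption is void when
$\alpha+\theta>1$, and in particular when $\theta>1/2$.
Assumptions~\ref{ass:F}--\ref{ass:nonres} are in force throughout.

\section{The Amplitude Framework}
\label{sec:framework}

\subsection{Oscillator Coordinates and Stability}

Let $\tau_t:=\rho_t/\eta_t$, $h_t:=\sqrt{\eta_t\rho_t}$ and
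$y_t:=-m_{t-1}/\sqrt{\tau_t}$. Then \eqref{eq:alg} reads
\begin{equation}
\label{eq:osc}
 \tilde y_t:=(1-\rho_t)y_t-h_tg_t,\qquad
 \Delta_{t+1}=\Delta_t+h_tP_t\tilde y_t,\qquad
 y_{t+1}=(\tau_t/\tau_{t+1})^{1/2}\,\tilde y_t,
\end{equation}
where
\[
 h_t^2=c_1\eta_0t^{-1-\alpha}\bigl(1+O(t^{-\delta})\bigr),\qquad
 \frac{h_{t+1}}{h_t}=1+O(t^{-1}),\qquad
 \frac{\tau_t}{\tau_{t+1}}=1+\frac{1-\alpha}t+O(t^{-1-\delta}).
\]
This is an oscillator with time step $h_t$ and friction $\lambda/t=o(h_t)$. We
encode the augmented state in the complex vector
\begin{equation}
\label{eq:A}
 A_t:=\Omega\Phi^{-1}\Delta_t+i\,\Phi^\top y_t\in\mathbb C^d.
\end{equation}

\begin{proposition}[Almost sure stability]
\label{prop:stab}
We have $\xi_t\lesssim1$ and $A_t\lesssim t^{-\theta/2}$. Hence
$m_t\lesssim t^{-(1-\alpha+\theta)/2}$ and $u_t\lesssim t^{-\theta}$. Moreover
$P_t-P=O(t^{-\theta/2-\delta})$, and $dP_t:=P_{t+1}-P_t$ satisfies
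\[
 dP_t\lesssim t^{-1},\qquad \E_t\,dP_t=O(t^{-1-\delta}),\qquad
 \E_t\|dP_t\|^2=O(t^{-2}).
\]
\end{proposition}

The proof is in Appendix~\ref{app:stab}.

\subsection{The Limit of the Amplitudes}

Let $\beta$ be a standard Brownian motion in $\mathbb C^d$, normalized by
$\E|\beta_j(r)|^2=r$. Define the energy scale $s_n$ and a process $Z(r)$, $r>0$, by
\begin{equation}
\label{eq:Z}
\begin{array}{lll}
 \lambda>\alpha:\quad & s_n=n^{-\alpha}, &
   Z(r)=\bigl(\tfrac{c_1\eta_0}{\lambda-\alpha}D\bigr)^{1/2}\beta(r^{\lambda-\alpha}),\\[4pt]
 \lambda=\alpha: & s_n=n^{-\alpha}\log(1+n),\quad &
   Z(r)\equiv(c_1\eta_0D)^{1/2}\beta(1),\\[4pt]
 \lambda<\alpha: & s_n=n^{-\lambda}, & Z(r)\equiv Z_\infty,
\end{array}
\end{equation}
where $Z_\infty$ is given by part (b) of the next theorem.

\begin{theorem}[Amplitude limit]
\label{thm:amp}
There are predictable real diagonal matrices $\Lambda_t=\Omega+O(t^{-\delta})$,
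with $\Lambda_t=\Omega$ if $\alpha+\theta\ge1$, such that the following holds for
\[
 \Theta_t:=\sum_{k<t}h_k\Lambda_k,\qquad Y_t:=t^{\lambda/2}e^{i\Theta_t}A_t .
\]
\begin{enumerate}
\item[\textnormal{(a)}] $(n^\lambda s_n)^{-1/2}Y_{\lceil rn\rceil}\dto Z(r)$,
locally uniformly in $r>0$, jointly with
$\sqrt n\,\overline\xi_n\dto N\sim\mathcal N(0,S)$. The limits $N$ and $Z$ are
independent.
\item[\textnormal{(b)}] If $\lambda<\alpha$, then almost surely $Y_t$ converges to
a limit $Z_\infty\ne0$.
\item[\textnormal{(c)}] $|A_t|=O(\mathsf a_t)$ for some random variables with
$\E\,\mathsf a_t^4\le s_t^2$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:amp}, shows that $Y_t$ is a martingale up to a
near-identity change of variables and errors that are polynomially smaller.

\subsection{Averages of Quadratic Forms}

Write $\ell\cdot\Theta_t:=\sum_j\ell_j(\Theta_t)_{jj}$. The first lemma uses only
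$\Lambda_t=\Omega+O(t^{-\delta})$.

\begin{lemma}[Oscillatory sums]
\label{lem:osc}
If $\ell\in\mathbb Z^d$ and $\ell\cdot\omega\ne0$, then
$\sum_{t\le n}e^{i\ell\cdot\Theta_t}=O(n^{1-\delta})$.
\end{lemma}

\begin{proof}
We have $e^{i\ell\cdot\Theta_{t+1}}-e^{i\ell\cdot\Theta_t}
=ih_t(\ell\cdot\omega+O(t^{-\delta}))e^{i\ell\cdot\Theta_t}$. Divide by $h_t$ and
sum. By summation by parts, the left side contributes $O(n^{(1+\alpha)/2})$.
\end{proof}

For a real, possibly vector-valued, quadratic form $q(x)=q[x,x]$, put
\[
 \langle q\rangle(z):=\frac12\sum_{j,k:\ \omega_j=\omega_k}
 \omega_j^{-2}\,q[\varphi_j,\varphi_k]\,\Re(z_j\bar z_k),\qquad z\in\mathbb C^d .
\]

\begin{lemma}[Quadratic averages]
\label{lem:quad}
Jointly with Theorem~\ref{thm:amp}(a), and almost surely if $\lambda<\alpha$,
\[
 \frac1{ns_n}\sum_{t\le n}q(\Delta_t)\dto
 \int_0^1r^{-\lambda}\langle q\rangle(Z(r))\,dr .
\]
\end{lemma}

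\begin{proof}
Insert $\Delta_t=t^{-\lambda/2}\Phi\Omega^{-1}\Re(e^{-i\Theta_t}Y_t)$. Equal
frequencies have equal phases, since they can occur only when
$\Lambda_t=\Omega$. Thus $t^\lambda q(\Delta_t)$ is $\langle q\rangle(Y_t)$ plus
finitely many terms $e^{i\ell\cdot\Theta_t}q_\ell(Y_t,\bar Y_t)$, with $q_\ell$
quadratic and $\ell\cdot\omega\ne0$.

Fix $r_0\in(0,1)$. On $r_0n\le t\le n$, the first term gives a Riemann sum for
the integral over $[r_0,1]$. For the other terms, cut this range into $k$ equal
blocks and freeze $t^{-\lambda/2}Y_t$ on each block. The frozen sums are
$o_p(ns_n)$ by Lemma~\ref{lem:osc}. Because $Z$ is continuous, the normalized
freezing error vanishes as $n\to\infty$ and then $k\to\infty$.

Finally, $\E\sum_{t\le r_0n}\mathsf a_t^2\le Cr_0^{1-\theta}ns_n$, so
Theorem~\ref{thm:amp}(c) allows $r_0\to0$. If $\lambda<\alpha$, then $Y_t$
converges and each step holds pathwise.
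\end{proof}

\section{Limit Laws of the Polyak--Ruppert Average}
\label{sec:limits}

\subsection{The Phase Diagram}

Let $q_F(x):=\frac12\nabla^3F(x^*)[x,x,\cdot]\in\R^d$, and define
\[
 \Psi:=\langle q_F\rangle,\qquad
 J:=\int_0^1r^{-\lambda}\Psi(Z(r))\,dr,\qquad
 B(z):=(c_1\eta_0)^{-1/2}\,\Phi^{-\top}\Im z .
\]

\begin{theorem}[Limit laws at the critical gain]
\label{thm:main}
There is an expansion
\begin{equation}
\label{eq:main}
 \overline x_n-x^*=-H^{-1}\Bigl\{n^{-1/2}N_n
 +(n^{\alpha-1}s_n)^{1/2}\bigl[B(e^{-i\Theta_{n+1}}Z_n)+o_p(1)\bigr]+s_nJ_n\Bigr\}
\end{equation}
in which $(N_n,Z_n,J_n)\dto(N,Z(1),J)$. In particular:
\begin{enumerate}
\item[\textnormal{(a)}] If $1/2<\alpha<\lambda$ and $\Pi_\mu$ are the spectral
projectors of $PH$, then
\begin{equation}
\label{eq:pinch}
 \sqrt n\,(\overline x_n-x^*)\dto\mathcal N\Bigl(0,\
 \Sigma+\frac1{2c_1-1-\alpha}\sum_\mu\Pi_\mu\Sigma\,\Pi_\mu^\top\Bigr).
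\end{equation}
\item[\textnormal{(b)}] If $1/2=\alpha<\lambda$, then
$\sqrt n\,(\overline x_n-x^*)\dto-H^{-1}\{N+B(Z(1))+J\}$.
\item[\textnormal{(c)}] If $\alpha<\min\{\lambda,1/2\}$, then
$n^\alpha(\overline x_n-x^*)\dto-H^{-1}J$.
\item[\textnormal{(d)}] If $1-\alpha<\lambda<\alpha$ and
$\vartheta_n:=\sum_{t\le n}h_t$, then almost surely
\[
 n^{(1-\alpha+\lambda)/2}(\overline x_n-x^*)
 +H^{-1}B(e^{-i\vartheta_n\Omega}Z_\infty)\to0 .
\]
\item[\textnormal{(e)}] If $\lambda<\min\{\alpha,1-\alpha\}$, then almost surely
$n^\lambda(\overline x_n-x^*)\to-H^{-1}\Psi(Z_\infty)/(1-\lambda)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start from the identity
$H(\overline x_n-x^*)=-\overline\xi_n+\overline g_n-\overline u_n$ of
\cite[Proposition~1]{anhuo}. Put $N_n:=\sqrt n\,\overline\xi_n$,
$J_n:=\overline u_n/s_n$ and $Z_n:=(n^\lambda s_n)^{-1/2}Y_{n+1}$. Since
$u_t=q_F(\Delta_t)+o(\|\Delta_t\|^2)$, their joint convergence follows from
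Theorem~\ref{thm:amp} and Lemma~\ref{lem:quad}.

\emph{Averaged gradient.}
From $g_t=(m_t-m_{t-1})/\rho_t+m_{t-1}$ and $1/\rho_{t+1}-1/\rho_t=1/c_1$,
\begin{equation}
\label{eq:sumg}
 \sum_{t\le n}g_t=\frac{m_n}{\rho_n}+\Bigl(1-\frac1{c_1}\Bigr)\sum_{t<n}m_t .
\end{equation}
Summing $m_t=\eta_t^{-1}P_t^{-1}(\Delta_t-\Delta_{t+1})$ by parts and using
Proposition~\ref{prop:stab} gives $\sum_{t<n}m_t\lesssim n^{\alpha-\theta/2}$.
This is $o(n(n^{\alpha-1}s_n)^{1/2})$ because $\alpha<1$. The endpoint is
$m_n=-\sqrt{\tau_{n+1}}\,\Phi^{-\top}\Im A_{n+1}$, with
$\tau_n\sim(c_1/\eta_0)n^{\alpha-1}$ and $n\rho_n\to c_1$. This proves
\eqref{eq:main}.

\emph{Parts (a)--(c).}
Here $(n^{\alpha-1}s_n)^{1/2}=n^{-1/2}$ and $s_n=n^{-\alpha}$, which gives (c).
In (a) and (b), the rotation $e^{-i\Theta_{n+1}}=e^{-i\vartheta_n\Omega}$ is
deterministic. Each of its limit points preserves $\Psi$ and the law of $Z$.
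Hence $(N_n,e^{-i\Theta_{n+1}}Z_n,J_n)\dto(N,Z(1),J)$, which gives (b).

For (a), use $H^{-1}\Phi^{-\top}=\Phi\Omega^{-2}$. The Gaussian vector
$H^{-1}B(Z(1))$ is independent of $N$ and has covariance
$\Phi\Omega^{-2}D\Omega^{-2}\Phi^\top/(2\lambda-2\alpha)$. Now
$\Sigma=\Phi\Omega^{-2}(\Phi^\top S\Phi)\Omega^{-2}\Phi^\top$ and
$PH=\Phi\Omega^2\Phi^{-1}$, and $D$ consists of the diagonal blocks of
$\Phi^\top S\Phi$ belonging to equal frequencies. Since
$2\lambda-2\alpha=2c_1-1-\alpha$, this is \eqref{eq:pinch}.

\emph{Parts (d) and (e).}
If $\lambda<\alpha$, then $Z_n$, $J_n$ and the $o_p(1)$ term converge almost
surely, and $N_n\lesssim1$. It remains to take the smallest of the exponents
$1/2$, $(1-\alpha+\lambda)/2$ and $\lambda$.
\end{proof}

\begin{remark}[The preconditioner becomes visible]
For $d=1$, \eqref{eq:pinch} is the variance found in \cite{anhuo}. For $d>1$ the
excess is in general not a multiple of $\Sigma$, and it changes with the
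eigenspaces of $PH$. A scalar inflation factor therefore cannot correct the
sandwich covariance.
\end{remark}

\subsection{The Law of the Curvature Term}

If the frequencies are distinct, then $\Psi(z)=\sum_j|z_j|^2\psi_j$, where
$\psi_j:=\nabla^3F(x^*)[\varphi_j,\varphi_j,\cdot]/(4\omega_j^2)$.

\begin{definition}[Skewed loss]
The loss is \emph{skewed} if $\Psi(z)\ne0$ for every $z\ne0$.
\end{definition}

For $d=1$ this means $F'''(x^*)\ne0$. For distinct frequencies it holds whenever
the $\psi_j$ are linearly independent, and so for almost every third derivative.
Since $Z_\infty\ne0$, the oscillation in (d) never dies out, and for a skewed loss
the limit in (e) is almost surely nonzero. For $\lambda>\alpha$ the law of $J$ is
explicit.

\begin{proposition}[Bessel law]
\label{prop:bessel}
Let $\lambda>\alpha$ and $\nu:=(\lambda-\alpha)/(1-\alpha)$. If the frequencies
are distinct, then $J=c_1\eta_0\sum_j\sigma_j\chi_j\psi_j$, where the $\chi_j$ are
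i.i.d.\ and
\begin{equation}
\label{eq:bessel}
 \frac1{\E e^{-s\chi_1}}
 =\sum_{k\ge0}\frac{s^k(1-\alpha)^{-2k}}{k!\,\nu(\nu+1)\cdots(\nu+k-1)},
 \qquad s\ge0 .
\end{equation}
If $\Psi\not\equiv0$, the limits in Theorem~\ref{thm:main}(b) and (c) are not
Gaussian.
\end{proposition}

\begin{proof}
Put $p=1/\nu$. Substituting $v=r^{\lambda-\alpha}$ gives the representation of
$J$, with
\[
 \chi_j=(\lambda-\alpha)^{-2}\int_0^1v^{p-2}|\beta_j(v)|^2\,dv .
\]
By the Karhunen--Lo\`eve expansion, the integral equals $\sum_k\mu_k\mathcal E_k$.
Here the $\mathcal E_k$ are independent standard exponentials, and the $\mu_k$ are
the eigenvalues of the trace-class kernel $\min(v,v')$ on $L^2(v^{p-2}dv)$. Its
Laplace transform is therefore the reciprocal of the Fredholm determinant, whose
$k$th coefficient is
\[
 \int_{0<v_1<\dots<v_k<1}v_1\prod_{l=2}^k(v_l-v_{l-1})\prod_{l=1}^kv_l^{p-2}\,dv_l
 =\frac1{kp}\prod_{l=1}^{k-1}\frac1{lp(lp+1)}
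 =\frac{\nu^{2k}}{k!\,\nu\cdots(\nu+k-1)} .
\]
This proves \eqref{eq:bessel}.

In (b) and (c) the frequencies are distinct by Assumption~\ref{ass:nonres}. If
some $\psi_j\ne0$, a coordinate of $J$ is a nonzero multiple of an exponential
variable plus an independent remainder. Its moment generating function is thus
infinite somewhere. If either limit were Gaussian, $J$ would be a sum of Gaussian
vectors, and H\"older's inequality would make all its exponential moments finite.
\end{proof}

\section{The Efficiency Threshold}
\label{sec:efficiency}

Two terms in \eqref{eq:main} stand between the average and the sandwich limit.
The endpoint term is caused by the abrupt end of the averaging window, and it can
always be removed. The curvature term reflects a real loss of information.

\subsection{Tapered Averaging}
\label{sec:taper}

Fix a smooth $w:\R\to[0,1]$ with $w=0$ on $(-\infty,1]$ and $w=1$ on $[2,\infty)$.
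Put
\[
 w_{n,t}:=w\bigl((1-t/n)\log n\bigr),\qquad
 \widetilde x_n:=\frac{\sum_{t\le n}w_{n,t}\,x_t}{\sum_{t\le n}w_{n,t}} .
\]
Only the last $2n/\log n$ weights differ from one. They depend on neither the
problem nor the schedule, and for a known horizon $\widetilde x_n$ is computed in
one pass.

\begin{theorem}[Efficiency of the tapered average]
\label{thm:taper}
With $N_n$ and $J_n$ as in Theorem~\ref{thm:main},
\begin{equation}
\label{eq:taper}
 \widetilde x_n-x^*=-H^{-1}\bigl(n^{-1/2}N_n+s_nJ_n\bigr)+o_p(n^{-1/2}+s_n).
\end{equation}
Consequently $\sqrt n\,(\widetilde x_n-x^*)\dto\mathcal N(0,H^{-1}SH^{-1})$ whenever
\begin{equation}
\label{eq:threshold}
 \alpha>\tfrac12\qquad\text{and}\qquad c_1>1-\tfrac\alpha2 .
\end{equation}
For a skewed loss, \eqref{eq:threshold} is also necessary for this limit.
\end{theorem}

\begin{proof}
\emph{Step 1: smooth weights.}
Say that a deterministic array $b_t=b_{n,t}$ has \emph{order} $p$ if it vanishes
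for $t\ge n-n/\log n+O(1)$ and if, for each $j\ge0$, its $j$th differences in $t$
are at most $C_j(\log n)^{C_j}t^{-p-j}$ in absolute value. The array $w_{n,t}$ has
order $0$. Given $b$, define
\[
 b'_t:=\frac{b_t}{\rho_t}-b_{t+1}\Bigl(\frac1{\rho_{t+1}}-1\Bigr),\qquad
 (\mathcal Db)_t:=\frac{b'_t}{\eta_t}-\frac{b'_{t-1}}{\eta_{t-1}},
\]
omitting the last fraction at $t=1$. If $b$ has order $p$, then so does $b'$, and
$\mathcal Db$ has order $p+1-\alpha$.

\emph{Step 2: an identity that can be iterated.}
Let $L(b):=\sum_tb_t\Delta_t$. The buffer recursion gives
$\sum b_tg_t=\sum b'_tm_t$. Insert
$Pm_t=(\Delta_t-\Delta_{t+1})/\eta_t+(P-P_t)m_t$ and sum by parts again:
\begin{equation}
\label{eq:iterate}
 HL(b)=P^{-1}L(\mathcal Db)-\sum_tb_t(\xi_t+u_t)+P^{-1}\sum_tb'_t(P-P_t)m_t .
\end{equation}
Call a quantity \emph{small} if it is $o_p(\sqrt n+n^{1-\theta})$. For $p\ge0$,
Proposition~\ref{prop:stab} shows that the last sum is
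$\lesssim n^{(1+\alpha)/2-\theta}$, so it is small. For $p>0$, the sum
$\sum b_tu_t$ is small because $u_t\lesssim t^{-\theta}$. So is $\sum b_t\xi_t$,
because $\sum b_t^2=o(n)$ and $\E_t\|\xi_t\|^2=O(1)$. For $p>1$, $L(b)$ itself is
at most a power of $\log n$, and so is small.

The array $\mathcal D^kw$ has order $k(1-\alpha)$, which exceeds $1$ for large $k$.
Downward induction in \eqref{eq:iterate} shows that $L(\mathcal D^kw)$ is small for
every $k\ge1$. Hence $HL(w)+\sum_tw_{n,t}(\xi_t+u_t)$ is small.

\emph{Step 3: conclusion.}
We have $\sum w_{n,t}\sim n$ and $\sum_{t\le n}(1-w_{n,t})\xi_t=o_p(\sqrt n)$.
Theorem~\ref{thm:amp}(c) gives
$\sum_{t\le n}(1-w_{n,t})\|u_t\|=O_p(ns_n/\log n)$. This proves \eqref{eq:taper}.
Condition \eqref{eq:threshold} says $\theta>1/2$, that is, $\sqrt n\,s_n\to0$.

Now let the loss be skewed and $\theta\le1/2$. Then $J$ is not almost surely zero.
If $\lambda\le\alpha$, this follows from $J=\Psi(Z(1))/(1-\lambda)$. If
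$\lambda>\alpha$, it follows from Proposition~\ref{prop:bessel}, the frequencies
being distinct because $\alpha+\theta\le1$. If $\sqrt n\,s_n\to\infty$, then
$\sqrt n\,(\widetilde x_n-x^*)$ is not tight. Otherwise $\sqrt n\,s_n=1$ and the
limit is $-H^{-1}(N+J)$. Since $J$ is independent of $N$, this law is not
$\mathcal N(0,\Sigma)$.
\end{proof}

For $\alpha>1/2$ and $1-\alpha/2<c_1\le(1+\alpha)/2$, the ordinary average misses
the rate $\sqrt n$, yet the tapered average of the same iterates is efficient.

\subsection{An Information Bound}
\label{sec:lower}

Could a better use of the trajectory succeed when $\theta<1/2$? Take $d=1$, and
suppose that $g_t=F_{a,b}'(x_t)+\xi_t$ with i.i.d.\ standard normal noise, where
\[
 F_{a,b}':=F'+a+b\,\phi .
\]
Here $F$ satisfies Assumption~\ref{ass:F} and is smooth near $x^*$. The function
$\phi$ is smooth, equals $(x-x^*)^2$ near $x^*$, and has compact support in an
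interval on which $F$ is smooth and $F''>0$. For small $a$ and $b$, the loss
$F_{a,b}$ is convex and has a unique minimizer $x^*_{a,b}$. At $x^*$, the
parameter $b$ changes the third derivative but neither the gradient nor the
Hessian.

\begin{theorem}[No efficient estimator below the threshold]
\label{thm:lower}
Let $\theta<1/2$, so that $b_n^*:=1/(\sqrt n\,s_n)\to0$. There are no estimators
$T_n=T_n(x_1,g_1,\dots,x_n,g_n)$ such that
\[
 \sqrt n\,(T_n-x^*_{a_n,b_n})\dto\mathcal N(0,H^{-2})\quad\text{under }F_{a_n,b_n}
\]
for all $a_n=a/\sqrt n$, $a\in\R$, and for both $b_n=0$ and $b_n=b_n^*$.
\end{theorem}

\begin{proof}
Suppose that such estimators exist, and put $X_n:=\sqrt n\,H(x^*-T_n)$.

\emph{Efficiency forces linearity.}
Fix either choice of $b_n$, and let
$G_n:=n^{-1/2}\sum_{t\le n}(g_t-F'_{0,b_n}(x_t))$. Under $F_{0,b_n}$ this variable
is standard normal, and the likelihood ratio of $F_{a_n,b_n}$ is
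$e^{aG_n-a^2/2}$. Since $x^*_{a_n,b_n}=x^*-a/(H\sqrt n)+o(n^{-1/2})$, we have
$X_n\dto\mathcal N(a,1)$ under $F_{a_n,b_n}$.

Let $(X,G)$ be a subsequential limit of $(X_n,G_n)$ under $F_{0,b_n}$. Le Cam's
third lemma \cite[Theorem~6.6]{vdv} gives $\E[Xe^{aG-a^2/2}]=a$ for all $a$.
Differentiating at $a=0$ yields $\E XG=1$. As $\E X^2=\E G^2=1$, this forces $X=G$.
Thus $X_n-G_n\to0$ in probability under $F_{0,b_n}$.

\emph{The two expansions are incompatible.}
Let $\mathbb P$ and $\mathbb Q_n$ be the laws of the data under $F$ and
$F_{0,b_n^*}$. Under $\mathbb P$, Theorem~\ref{thm:amp}(c) and $\theta<1/2$ give
$\sum_{t\le n}\phi(x_t)^2=O_p(ns_n^2)$. Therefore
\[
 \log\frac{d\mathbb Q_n}{d\mathbb P}
 =b_n^*\sum_{t\le n}\phi(x_t)\xi_t-\frac{(b_n^*)^2}2\sum_{t\le n}\phi(x_t)^2
\]
is tight under $\mathbb P$, the first term being a martingale with tight
predictable variation. Hence $\mathbb P$ is contiguous to $\mathbb Q_n$, and both
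expansions of $X_n$ hold under $\mathbb P$. Their difference is
$(ns_n)^{-1}\sum_{t\le n}\phi(x_t)$, which must then tend to zero in probability.
By Lemma~\ref{lem:quad} it converges in law to
$(2H)^{-1}\int_0^1r^{-\lambda}|Z(r)|^2dr$, which is almost surely positive.
\end{proof}

\begin{remark}[Scope]
Theorem~\ref{thm:lower} concerns estimators that see only the iterates and their
gradients, and it does not cover the boundary $\theta=1/2$. On that boundary, if
$\lambda\ne\alpha$, any consistent estimates $\hat H$ and $\hat q$ of $H$ and $q_F$
suffice. Indeed, by \eqref{eq:taper}, the corrected estimator
$\widetilde x_n+\hat H^{-1}n^{-1}\sum_{t\le n}\hat q(x_t-\widetilde x_n)$ then has
the sandwich limit.
\end{remark}

\section{A Worked Example}
\label{sec:example}

Take $d=1$, $\eta_t=\eta_0/\sqrt t$, $\rho_t=1/t$ and $c_2=1$, so that both Adam
buffers are running means. Then $\lambda=3/4$ and $\nu=1/2$, and \eqref{eq:bessel}
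becomes the Cameron--Martin formula $\E e^{-s\chi_1}=1/\cosh(4\sqrt s)$. With
independent real standard Brownian motions $W_0,W_1,W_2$,
Theorem~\ref{thm:main}(b) reads
\[
 \sqrt n\,(\overline x_n-x^*)\dto
 -\frac{\sqrt S}H\bigl(W_0(1)+\sqrt2\,W_1(1)\bigr)
 -\frac{2\eta_0PS\,F'''(x^*)}{H^2}\int_0^1\bigl(W_1(v)^2+W_2(v)^2\bigr)\,dv .
\]
For the Bernoulli log-odds, $f(x,\zeta)=\log(1+e^x)-\zeta x$ with
$\zeta\sim\mathrm{Bernoulli}(p)$, the coefficient of the integral is
$-2\eta_0P(1-2p)$. The limit is Gaussian only for a fair coin. Tapering deletes
the term $\sqrt2\,W_1(1)$ and leaves the integral.

With the parameters $\alpha=0.7$ and $c_1=1$ used in \cite{anhuo}, the ordinary
average has asymptotic variance $\frac{13}3\Sigma$. These parameters satisfy
\eqref{eq:threshold}, so the tapered average has asymptotic variance $\Sigma$.

\section{Conclusion}

Sub-linear momentum decay is not necessary for efficient one-pass estimation with
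SA-Adam. At the gain $c_1/t$, the variance inflation found in \cite{anhuo} comes
from the end of the averaging window, and a taper removes it. The real obstruction
is the random curvature term, which a linear model cannot show. It sets the
threshold $\min\{\alpha,\,c_1-(1-\alpha)/2\}=1/2$.

Two questions remain open. We have not identified the limit of the average for
resonant frequencies when $\alpha+\theta\le1$. We also give no finite-sample
bounds. The iterate makes only about $n^{(1-\alpha)/2}$ oscillations in $n$ steps,
so convergence may be slow when $\alpha$ is near one.

\appendix

\section{Lyapunov Argument for Proposition~\ref{prop:stab}}
\label{app:stab}

\paragraph{Provenance.}
An energy with a position--velocity cross term is the usual Lyapunov function for
momentum methods \cite{gps,anhuo}. The inequality $c_2<4\lambda$ is the analogue of
the condition on Adam's two decay rates in \cite{bb}. We use two standard facts.

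\begin{itemize}
\item[(RS)] Let $U_t,a_t,b_t,c_t\ge0$ be $\mathcal F_{t-1}$-measurable, with
$\E_tU_{t+1}\le(1+a_t)U_t+b_t-c_t$ and $\sum(a_t+b_t)<\infty$ almost surely. Then
almost surely $U_t$ converges and $\sum c_t<\infty$ \cite{rs}.
\item[(M)] Let $d_t$ be martingale differences. Almost surely on the event
$\{\E_t|d_t|^2\lesssim t^{2p-1}\}$, we have $\sum_{t\le n}d_t\lesssim n^p$ if
$p\ge0$, and $\sum_{t\ge n}d_t\lesssim n^p$ if $p<0$. Indeed, $\sum t^{-p'}d_t$
converges on that event for every $p'>p$ \cite[Chapter~2]{hh}, and one sums by
parts.
\end{itemize}

\emph{Step 1: boundedness.}
Let $K_t:=\frac12y_t^\top P_ty_t$, $\tilde K_t:=\frac12\tilde y_t^\top P_t\tilde y_t$
and $V_t:=F(x_t)+K_t$. The matrices $P_t$ are bounded above by a constant, and
$\E_t\|g_t\|^2\le C(1+F(x_t))$. By \eqref{eq:osc} and smoothness,
\begin{align*}
 F(x_{t+1})&\le F(x_t)+h_t\nabla F(x_t)^\top P_t\tilde y_t+Ch_t^2\tilde K_t,\\
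 \tilde K_t&=(1-\rho_t)^2K_t-h_t(1-\rho_t)\,g_t^\top P_ty_t
 +\tfrac12h_t^2\,g_t^\top P_tg_t .
\end{align*}
The terms of order $h_t$ cancel in the conditional mean of the sum. Hence
\begin{equation}
\label{eq:energy}
 \E_t[F(x_{t+1})+\tilde K_t]\le V_t-2\rho_tK_t+Ch_t^2(1+V_t),\qquad
 |\E_t\tilde K_t-K_t|\le Ch_t(1+V_t).
\end{equation}
For $t\ge2$, with $\varrho_t:=c_2/(t\kappa^v_t)\sim c_2/t$,
\begin{equation}
\label{eq:vhat}
 \hat v_t=(1-\varrho_t)\hat v_{t-1}+\varrho_t(g_t\odot g_t+\epsilon\mathbf 1).
\end{equation}
Thus $P_{t+1}\preceq(1-\varrho_t)^{-1/2}P_t$, and
$K_{t+1}\le\bigl(1+(1-\alpha+c_2/2+o(1))/t\bigr)\tilde K_t$ with a deterministic
$o(1)$. Since $h_t/t=O(h_t^2)$,
\[
 \E_tV_{t+1}\le V_t-\frac{2\lambda-c_2/2-o(1)}t\,K_t+Ch_t^2(1+V_t).
\]
For constant $P_t$, omit $c_2$. By (RS), $V_t$ converges and $\sum K_t/t<\infty$.

A convex function with a unique minimizer is coercive, so $x_t$ is bounded. All
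conditional moments of $\xi_t$ are then bounded, and the conditional
Borel--Cantelli lemma gives $\xi_t\lesssim1$. In \eqref{eq:vhat} the input has
bounded conditional mean, and its martingale part is summable against $\varrho_t$.
So $\hat v_t$ is bounded, $P_t$ is bounded below, and $y_t$ is bounded.

\emph{Step 2: convergence.}
The cross term $C_t:=-\Delta_t^\top m_{t-1}=\sqrt{\tau_t}\,\Delta_t^\top y_t$ tends
to zero and satisfies exactly
\begin{equation}
\label{eq:virial}
 C_{t+1}=(1-\rho_t)C_t-\rho_t\Delta_t^\top g_t+2\rho_t\tilde K_t .
\end{equation}
The series $\sum\rho_t\Delta_t^\top\xi_t$ converges. So does $\sum\rho_t\tilde K_t$,
because $\tilde K_t\le2K_t+Ch_t^2\|g_t\|^2$. Summing \eqref{eq:virial} and using
$\Delta_t^\top\nabla F(x_t)\ge F(x_t)$ gives $\sum_{t\le n}\rho_tV_t=o(\log n)$.
Therefore $V_t\to0$, so $x_t\to x^*$ and $y_t\to0$. Then \eqref{eq:vhat} gives
$\hat v_t\to v_*$.

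The map $v\mapsto v^{-1/2}$ has bounded derivatives on $[\epsilon,\infty)$. By
\eqref{eq:vhat}, $dP_t\lesssim t^{-1}$, all conditional moments of $t\,dP_t$ are
bounded, and
\begin{equation}
\label{eq:dP}
 \E_t\,dP_t=O\bigl(t^{-1}\|\hat v_{t-1}-v_*\|+t^{-1}\|\Delta_t\|+t^{-2}\bigr)
 =o(t^{-1}).
\end{equation}

\emph{Step 3: the rate.}
By \eqref{eq:dP}, $\E_t[\tilde y_t^\top dP_t\,\tilde y_t]=o(K_t/t)+O(h_t^2)$. Also
$\Delta_t^\top\nabla F(x_t)=(2+o(1))F(x_t)$ and $C_t=o(V_t)$. So \eqref{eq:energy}
and \eqref{eq:virial} improve to
\begin{align*}
 \E_tV_{t+1}&\le V_t-\frac{2\lambda}tK_t+o(V_t/t)+O(h_t^2),\\
 \E_tC_{t+1}&=C_t-\frac{2c_1}t\bigl(F(x_t)-K_t\bigr)+o(V_t/t)+O(h_t^2).
\end{align*}
For $\mathcal V_t:=V_t+\frac\lambda{2c_1}C_t=(1+o(1))V_t$ this gives
\[
 \E_t\mathcal V_{t+1}\le\Bigl(1-\frac{\lambda+o(1)}t\Bigr)\mathcal V_t+O(h_t^2).
\]
The same inequality holds for the positive part $\mathcal V_t^+$. Indeed, for large
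$t$ the event $\mathcal V_{t+1}<0$ requires $\|\xi_t\|>t^{1/4}$, and so contributes
$O(h_t^2)$. For $p<\theta$ we have $p<\lambda$ and $\sum t^ph_t^2<\infty$. Applying
(RS) to $t^p\mathcal V_t^+$ yields $V_t\lesssim t^{-\theta}$, that is,
$A_t\lesssim t^{-\theta/2}$.

\emph{Step 4: the preconditioner.}
By the algebraic identity \eqref{eq:sumg}, Step 3 and (M),
\[
 H\sum_{t\le n}\Delta_t=\sum_{t\le n}(g_t-\xi_t-u_t)=O(n^{1-\theta/2-\delta}).
\]
Let $\iota_t:=g_t\odot g_t+\epsilon\mathbf 1-v_*$. Its conditional mean is a fixed
linear function of $\Delta_t$ plus $O(\|\Delta_t\|^2)$. With (M), this gives
$\sum_{t\le n}\iota_t=O(n^{1-\theta/2-\delta})$. Now
\[
 \hat v_n-v_*=O(n^{-c_2})+\sum_{t\le n}\pi_{t,n}\iota_t,\qquad
 \pi_{t,n}:=\frac{c_2}t\prod_{t<k\le n}\Bigl(1-\frac{c_2}k\Bigr).
\]
Here $\pi_{t,n}=O(t^{c_2-1}n^{-c_2})$ and $\pi_{t,n}/\pi_{t+1,n}=1+(1-c_2)/t$. Take
$\delta<c_2-\theta/2$ and sum by parts to get
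$\hat v_n-v_*=O(n^{-\theta/2-\delta})$. The same bound holds for $P_n-P$, and
\eqref{eq:dP} completes the proof. \qed

\section{Detailed Proof of Theorem~\ref{thm:amp}}
\label{app:amp}

Put $\bar a_t:=|A_t|+t^{-\alpha/2}\lesssim t^{-\theta/2}$. Call a sequence
\emph{negligible} if it is the sum of a term $O(t^{-1-\delta}\bar a_t)$ and a
martingale difference with conditional standard deviation
$O(t^{-1/2-\delta}\bar a_t)$. The symbol $R_t$ denotes any negligible sequence.
Bounded predictable real-linear maps preserve negligibility. Any term
$\lesssim t^{-1-\alpha}$ is negligible, and so is $h_t\xi_t$ times a predictable
factor $O(t^{-\delta})$.

\subsection{Reduction to a Martingale}

In the coordinates \eqref{eq:A}, the Hamiltonian $F(x)+\frac12y^\top P'y$ has the
vector field
\[
 X(A;P')=\Omega\Phi^{-1}P'\Phi^{-\top}\Im A
 -i\,\Phi^\top\nabla F(x^*+\Phi\Omega^{-1}\Re A).
\]
It equals $-i\Omega A+O(|A|^2+\|P'-P\|\,|A|)$. By \eqref{eq:osc},
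\begin{equation}
\label{eq:step}
 A_{t+1}=A_t+h_tX(A_t;P_t)-\frac\lambda{2t}(A_t-\bar A_t)-ih_t\Phi^\top\xi_t+R_t ,
\end{equation}
because the omitted terms are $O(h_t^2(1+\|\xi_t\|)+t^{-1-\delta}|A_t|)$.

\emph{Removing the nonlinearity.}
We construct predictable $A'_t=A_t+O(t^{-\delta}|A_t|)$, and $\Lambda_t$ as in the
theorem, such that
\begin{equation}
\label{eq:normal}
 A'_{t+1}=(I-ih_t\Lambda_t)A'_t-\frac\lambda{2t}(A'_t-\bar A'_t)
 -ih_t\Phi^\top\xi_t+R_t .
\end{equation}
If $\alpha+\theta>1$, then
$h_t(|A_t|+\|P_t-P\|)\lesssim t^{-(1+\alpha+\theta)/2}$ is $O(t^{-1-\delta})$. So we
may take $A'_t=A_t$ and $\Lambda_t=\Omega$.

If $\alpha+\theta\le1$, fix an integer $K$ with $(K-1)\theta>1-\alpha$. Birkhoff's
theorem \cite[Appendix~7]{arnold} applies to a smooth Hamiltonian with an elliptic
equilibrium whose frequencies satisfy $\ell\cdot\omega\ne0$ for all
$\ell\in\mathbb Z^d$ with $0<|\ell|_1\le K$. It provides a local canonical change of
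the normal-mode coordinates, tangent to the identity, after which the Hamiltonian
is a polynomial in the actions up to an error of order $K+1$.

By Assumption~\ref{ass:nonres}, the hypothesis holds for all $P'$ near $P$. The
change of variables is smooth in $P'$. Indeed, the eigenvalues of $P'H$ are simple,
and each of the finitely many steps of the construction divides Taylor
coefficients by the nonzero numbers $\ell\cdot\omega(P')$. We obtain a map
$\Upsilon(A;P')$, smooth near $(0;P)$, with $\Upsilon(0;P')=0$,
$\partial_A\Upsilon(0;P)=\mathrm{id}$ and
\[
 \partial_A\Upsilon\,[X]=-i\Lambda(A;P')\,\Upsilon+O(|A|^K),\qquad
 \Lambda(A;P')=\Omega+O(|A|^2+\|P'-P\|),
\]
where $\Lambda$ is real and diagonal. Set $A'_t:=\Upsilon(A_t;P_t)$ and
$\Lambda_t:=\Lambda(A_t;P_t)$. At the finitely many times when $(A_t;P_t)$ lies
outside the domain, set $A'_t:=A_t$ and $\Lambda_t:=\Omega$.

Expand $A'_{t+1}-A'_t$ to first order and insert \eqref{eq:step}. There are four
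errors, and each is negligible.
\begin{itemize}
\item The Taylor remainder is $O(|A_{t+1}-A_t|^2+\|dP_t\|^2)\lesssim t^{-1-\alpha}$.
\item The term $\partial_{P'}\Upsilon[dP_t]$ has a predictable coefficient
$O(|A_t|)$, and Proposition~\ref{prop:stab} bounds the conditional mean and variance
of $dP_t$.
\item In the friction and noise terms, replacing $\partial_A\Upsilon$ by the
identity and $A_t$ by $A'_t$ costs a predictable factor $O(t^{-\delta})$.
\item The term $h_t|A_t|^K$ is $O(t^{-1-\delta}|A_t|)$ by the choice of $K$.
\end{itemize}
This proves \eqref{eq:normal}. If $\alpha+\theta=1$, then
$h_t(\Lambda_t-\Omega)=O(h_tt^{-\theta/2-\delta})=O(t^{-1-\delta})$, so we may
replace $\Lambda_t$ by $\Omega$.

\emph{Removing the conjugate term.}
Let $k_t:=i\lambda(4th_t\Omega)^{-1}$ and $A''_t:=A'_t+k_t\bar A'_t$. Then
$k_t=O(t^{-(1-\alpha)/2})$ and $k_{t+1}-k_t=O(\|k_t\|/t)$. Substituting
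\eqref{eq:normal} and its conjugate gives
\[
 A''_{t+1}=\Bigl(I-ih_t\Lambda_t-\frac\lambda{2t}I\Bigr)A''_t
 +\Bigl(2ih_t\Lambda_tk_t+\frac\lambda{2t}I\Bigr)\bar A'_t-ih_t\Phi^\top\xi_t+R_t .
\]
The coefficient of $\bar A'_t$ is $O(t^{-1-\delta})$, so that term is negligible too.
Finally,
\[
 (1+1/t)^{\lambda/2}e^{ih_t\Lambda_t}
 \Bigl(I-ih_t\Lambda_t-\frac\lambda{2t}I\Bigr)=I+O(h_t^2).
\]
Hence $Y'_t:=t^{\lambda/2}e^{i\Theta_t}A''_t=Y_t+O(t^{-\delta}|Y_t|)$ satisfies
\begin{equation}
\label{eq:mart}
 Y'_n=Y'_1+M_n+\sum_{t<n}t^{\lambda/2}R_t,\qquad
 M_n:=-i\sum_{t<n}t^{\lambda/2}h_te^{i\Theta_t}\Phi^\top\xi_t .
\end{equation}
By (M) and $\bar a_t\lesssim t^{-\theta/2}$, the error sum converges if
$\lambda\le\alpha$, and it is $o(n^{(\lambda-\alpha)/2})$ if $\lambda>\alpha$.

\subsection{The Martingale Limit}

The increments of $M$ have Hermitian conditional covariance
\[
 c_1\eta_0\,t^{\lambda-\alpha-1}\,
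 e^{i\Theta_t}\bigl(\Phi^\top S\Phi+O(t^{-\delta})\bigr)e^{-i\Theta_t}.
\]
The nonzero off-diagonal entries of the leading term oscillate at frequencies
$\omega_j-\omega_k\ne0$. The non-Hermitian covariances oscillate at frequencies
$\omega_j+\omega_k$, and the covariances with $\xi_t$ at frequencies $\omega_j$. By
Lemma~\ref{lem:osc} and summation by parts, all of these vanish after
normalization. What remains is $c_1\eta_0D\sum_tt^{\lambda-\alpha-1}$.

The conditional fourth moments of $\xi_t$ are bounded, so the conditional
Lindeberg condition holds. We use the martingale functional CLT
\cite[Theorem~VIII.3.33]{js}. It states that a Lindeberg array whose predictable
covariations converge to a deterministic continuous function converges to the
Gaussian martingale with that covariation.

If $\lambda>\alpha$, this gives (a) directly. If $\lambda=\alpha$, the martingale CLT
gives the joint limit of $(M_n/\sqrt{\log n},\sqrt n\,\overline\xi_n)$. The
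increments of $M$ over $[r_0n,n/r_0]$ are uniformly $O_p(1)$, so (a) follows. If
$\lambda<\alpha$, then $M_n$ converges almost surely, and so does $Y_n$. The CLT for
$\sqrt n\,\overline\xi_n$ is mixing \cite[Chapter~3]{hh}, so $N$ is independent of
$Z_\infty$.

For (c), let $M^\circ$ be $M$ with $\xi_t$ replaced by
$\xi_t\mathbf 1\{\|\Delta_t\|\le1\}$. Almost surely this changes finitely many
terms. Burkholder's inequality gives $\E|M^\circ_t|^4\le C(t^\lambda s_t)^2$. By
\eqref{eq:mart}, $|A_t|=O(t^{-\lambda/2}|M^\circ_t|+t^{-\theta/2})$, which proves (c).

\subsection{Non-Degeneracy of the Almost Sure Limit}

Let $\lambda<\alpha$ and $p_*:=(\alpha-\lambda)/2$. On the event $\{Z_\infty=0\}$,
\eqref{eq:mart} gives
\begin{equation}
\label{eq:tail}
 Y'_n+(M_\infty-M_n)=-\sum_{t\ge n}t^{\lambda/2}R_t .
\end{equation}
Fix the exponent $\delta$ in the negligibility of $R_t$. Suppose that
$Y'_t\lesssim t^{-p}$ on this event, with $0\le p\le p_*$. Then
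$t^{\lambda/2}\bar a_t\lesssim t^{-p}$, so by (M) the right side of \eqref{eq:tail} is
$\lesssim n^{-p-\delta}$. Also $M_\infty-M_n\lesssim n^{-p_*}$. Hence
$Y'_t\lesssim t^{-\min\{p+\delta,\,p_*\}}$. Starting from $p=0$, we reach $p=p_*$ in
finitely many steps. Thus, almost surely on $\{Z_\infty=0\}$,
\[
 n^{p_*}Y'_n+n^{p_*}(M_\infty-M_n)\to0 .
\]
The first term is $\mathcal F_{n-1}$-measurable. For the second, apply the covariance
computation above to the tail sums, and the martingale CLT conditionally on
$\mathcal F_{n-1}$. Its conditional law converges in probability to that of a
circular Gaussian vector $\Gamma$ with covariance $c_1\eta_0D/(\alpha-\lambda)\succ0$.
Therefore, for every $r>0$,
\[
 \mathbb P(Z_\infty=0)\le\sup_{z\in\mathbb C^d}\mathbb P(|\Gamma-z|\le r).
\]
Letting $r\to0$ proves (b). \qed

\end{document}
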